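\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,float}
\usepackage{natbib}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MCG}{\mathcal{G}}
\newcommand{\MCF}{\mathcal{F}}
\newcommand{\MCA}{\mathcal{A}}
\newcommand{\MCC}{\mathcal{C}}
\newcommand{\MCE}{\mathcal{E}}
\newcommand{\MCL}{\mathcal{L}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
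\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{\vspace{-40pt}Limits of Finite-dimensional Portfolio Strategies\\ under a Fast Mean-reverting Rough Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Merton problem with power utility and a fractional Ornstein--Uhlenbeck factor of Hurst index $H<\half$ and time scale $\eps$, Fouque and Hu showed that the myopic strategy loses $o(\sqrt\eps)$. We determine how far this can be improved by feedback on time, wealth, the factor, and $n$ freely chosen linear statistics of the factor's past. Suppose that the correlation satisfies $0<|\rho|<1$, and that the Sharpe ratio is nonconstant, almost everywhere nonzero, and bounded together with two derivatives. Then the least loss is asymptotic to a constant times $\eps\ell_n$, where $ce^{-C\sqrt n}\le\ell_n\le Ce^{-c\sqrt n}$. Thus no fixed number of statistics improves on the order of the myopic loss. Under a mild small-ball condition on the Sharpe ratio, order $\log^2(1/\eps)$ statistics are necessary and sufficient to gain any given power of $\eps$. A key step is to show that a nearly optimal investor cannot store information in her own wealth. We also find that the optimal strategy has a nonzero correction of order $\sqrt\eps$, contrary to a theorem of Fouque and Hu.
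\end{abstract}

\section{Introduction}\label{sec_intro}

When returns and volatility are driven by a Markov factor, the solution of the portfolio problem of \cite{Me:71} is a function of time, wealth and the current value of the factor. A fractional factor destroys this structure, since its whole past enters the forecast of future returns. This paper measures what an investor loses by keeping only finitely many state variables.

We work in the model of \cite{FoHu:18}. The investor has power utility, and the factor is the stationary solution of
\begin{equation}\label{eq_fOU}
\ud Y_t=-\frac1\eps Y_t\ud t+\frac1{\eps^H}\ud W^{(H)}_t,\qquad 0<H<\half,\quad \eps\ll1,
\end{equation}
where $W^{(H)}$ is a fractional Brownian motion. Fouque and Hu expand the value to order $\sqrt\eps$ and show that the myopic strategy $\pi^{(0)}$, which uses no history, loses $o(\sqrt\eps)$. Their Theorem~3.2 states further that the optimal strategy has no correction of order $\sqrt\eps$.

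\medskip
\noindent{\bf Motivation and related literature.} These results suggest that fast mean reversion makes the past of a rough factor irrelevant. There are three reasons to look more closely.

First, in the Markovian case $H=\half$, treated by \cite{FoSiZa:17}, the myopic strategy is corrected by a function of the current factor, and feedback strategies attain the optimum. For $H<\half$ we know of no lower bound on the loss of such strategies.

Second, the usual remedy for the lack of a Markov property is to add finitely many linear state variables. This goes back to \cite{CaCo:98}. It was developed for rough volatility by \cite{AbEl:19}, and for portfolio choice by \cite{BaDe:20}. \cite{BaBr:23} obtain a strong error of order at most $e^{-c\sqrt n}$ with $n$ variables. The closest lower bound we know is that of \cite{So:26}, who uses the spectrum of Hankel operators \citep{Wi:66} to show that this root-exponential rate is optimal for forecasting a fractional time series by an $n$-dimensional linear recursion. The target there is itself one linear statistic of the past, so that bound says nothing once the statistics may be chosen freely. In our problem the obstruction comes from the nonlinearity of the hedging demand.

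Third, wealth is a controlled state variable. A controller with limited memory may use such a variable to pass information to her later self, as in the example of \cite{Wit:68}. A lower bound for all feedback strategies has to rule this out.

\begin{table}[H]
\centering\small
\caption{Classes of rules and their errors. Constant factors are omitted.}
\begin{tabular}{|l|l|l|l|}\hline
Paper & Problem & Rules & Error\\ \hline\hline
\cite{FoSiZa:17} & Merton, $H=\half$ & functions of $(t,X_t,Y_t)$ & $0$\\
\cite{FoHu:18} & Merton, $H<\half$ & myopic & $o(\sqrt\eps)$\\ \hline
\cite{BaBr:23} & simulation & $n$ exponential factors & at most $e^{-c\sqrt n}$\\
\cite{So:26} & forecasting & linear recursions in $\RR^n$ & $e^{-C\sqrt n}$ to $e^{-c\sqrt n}$\\ \hline
This paper & Merton, $H<\half$ & functions of $(t,X_t,Y_t)$ and & $\eps e^{-C\sqrt n}$ to $\eps e^{-c\sqrt n}$\\
 & & any $n$ linear statistics & ($n$ fixed, $\eps\to0$)\\ \hline
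\end{tabular}
\end{table}

\noindent{\bf Main results.} We keep the regularity assumptions of Fouque and Hu on the Sharpe ratio $\lambda$. We exclude constant $\lambda$ and zero correlation, for which $\pi^{(0)}$ is exactly optimal. Let $\MCL_n^\eps$ be the least loss of expected utility among Borel functions of time, wealth, the factor and $n$ linear statistics of the factor's past. The function and the statistics may depend on $\eps$ and on time in any way. If $\lambda\ne0$ almost everywhere, Theorem~\ref{thm_main} gives
\[
\lim_{\eps\to0}\frac{\MCL_n^\eps}{\eps}=\Lambda\ell_n,\qquad ce^{-C\sqrt n}\le\ell_n\le Ce^{-H(1-2H)\sqrt n},
\]
where $\Lambda>0$ is explicit and $\ell_n$ is the error in a Gaussian approximation problem. The estimates behind this limit are uniform in $n$. Under a polynomial small-ball condition on $\lambda$, they show that a loss of $\eps^{1+\beta}$ requires order $\log^2(1/\eps)$ statistics, however small $\beta>0$ is. Order $\log^2(1/\eps)$ exponential moving averages suffice, however large $\beta$ is (Corollary~\ref{cor_log}). For $n=0$ we compute the constant: feedback on $(t,X_t,Y_t)$ leaves a fraction of the myopic loss that is bounded below in terms of $H$ alone (Proposition~\ref{prop_markov}).

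The proof starts by identifying the hedging demand, which has exact order $\sqrt\eps$. Hence Theorem~3.2 of \cite{FoHu:18} fails in every model that we consider (Corollary~\ref{cor_myopic}). This does not contradict their expansion of the value or the first order optimality of $\pi^{(0)}$. We then show, by a local time argument for two copies of the wealth, that wealth carries almost no information on the recent past of the factor. Finally, we bound $\ell_n$ from below using a single Wiener chaos of order at least two.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec_setup} describes the model and the classes of strategies. Section~\ref{sec_main} states and proves the main theorem, and compares it with the Markovian case. Section~\ref{sec_conclusion} concludes. Auxiliary estimates are in Appendix~\ref{app}.

\section{Problem setup and preliminaries}\label{sec_setup}

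Let $W^Y$ be a two-sided Brownian motion, let $W^\perp$ be an independent Brownian motion, and put $W=\rho W^Y+\bar\rho W^\perp$ with $\bar\rho=\sqrt{1-\rho^2}$. The $\sigma$-field $\MCG_t$ is generated by the increments of $W^Y$ on $(-\infty,t]$, and $\MCF_t$ by $\MCG_t$ and $(W^\perp_s)_{0\le s\le t}$. The interest rate is zero. The asset price, and the wealth obtained by holding the amount $\pi_t$ in the asset, satisfy
\[
\ud S_t=S_t[\mu(Y_t)\ud t+\sigma(Y_t)\ud W_t],\qquad \ud X_t^\pi=\pi_t[\mu(Y_t)\ud t+\sigma(Y_t)\ud W_t],
\]
with $\sigma>0$ and a fixed initial wealth $X_0>0$. The utility is $U(x)=x^{1-\gamma}/(1-\gamma)$, with $\gamma>0$, $\gamma\ne1$. As in \cite{FoHu:18}, a progressive strategy is admissible if $X^\pi\ge0$ and, for some $p>1$,
\begin{equation}\label{eq_adm}
\sup_{t\le T}\EE\big[(X_t^\pi)^{2p(1-\gamma)}\big]<\infty,\qquad \EE\int_0^T(X_t^\pi)^{-2\gamma}\pi_t^2\sigma^2(Y_t)\ud t<\infty .
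\end{equation}
The value $V_0^\eps$ is the essential supremum of $\EE[U(X_T^\pi)|\MCF_0]$ over admissible $\pi$. The \emph{loss} of $\pi$ is
\[
\MCL^\eps(\pi)=\EE[V_0^\eps]-\EE[U(X_T^\pi)].
\]
The following assumption is in force throughout.

\begin{assump}\label{assump}
We have $0<H<\half$ and $0<|\rho|<1$. The Sharpe ratio $\lambda=\mu/\sigma$ is a nonconstant $C^2$ function, and $\lambda,\lambda',\lambda''$ are bounded.
\end{assump}

Positive constants $c,C,\eps_0$ depend only on $H,\rho,\gamma,\mu,\sigma,T,X_0$, unless stated otherwise. In particular they do not depend on $\eps$, on $n$ or on the strategy. We always take $\eps\le\eps_0$. The norm of $L^p(\PP)$ is $\|\cdot\|_p$, and $N$ is a standard normal variable.

\subsection{The rough factor and its linear statistics}

Put $\alpha=\half-H$, $j(t)=t^{-\alpha}/\Gamma(1-\alpha)$, and
\[
K(t)=j(t)-\int_0^te^{-(t-r)}j(r)\ud r,\qquad K_s=K(s+\cdot).
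\]
The kernel $K$ is integrable, has integral zero, and is negative for large $t$ (Lemma~\ref{lem_kernel}). Let $\HH=L^2(0,\infty)$, with norm $\|\cdot\|$. The \emph{linear statistics} of the past at time $t$ are the variables
\[
I_t(h)=\frac1{\sqrt\eps}\int_{-\infty}^th\Big(\frac{t-r}\eps\Big)\ud W_r^Y,\qquad h\in\HH.
\]
For each $t$ and $\eps$, $I_t$ is an isonormal process on $\HH$. The factor \eqref{eq_fOU} and its forecasts are
\[
Y_t=I_t(K),\qquad \EE[Y_{t+\eps s}|\MCG_t]=I_t(K_s).
\]
Its variance is $\sigma_{ou}^2=\|K\|^2$, and its correlation at lag $\eps s$ is $\MCC(s)=\langle K,K_s\rangle/\sigma_{ou}^2$. We have set the mean-reversion parameter of \cite{FoHu:18} equal to one, which only rescales $\eps$ and $Y$.

Let $\overline\lambda^2=\EE\lambda^2(Y_0)$ and $G=\half(\lambda^2-\overline\lambda^2)$. The central object is the bounded process
\begin{equation}\label{def_Theta}
\Theta_t=\int_0^\infty K(s)\,\EE[G'(Y_{t+\eps s})|\MCG_t]\ud s=\int_0^\infty K(s)\,g_s(I_t(K_s))\ud s,
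\end{equation}
where $g_s(y)=\EE G'(y+\|K\ind_{[0,s]}\|N)$. It is a stationary version of the process $\vartheta^\eps/\sqrt\eps$ of \cite{GaSo:18} and \cite{FoHu:18}. The law of $(\Theta_t,I_t)$ depends on neither $t$ nor $\eps$, and we drop $t$ when only this law matters. For a finite-dimensional subspace $E\subset\HH$, define
\begin{equation}\label{def_ell}
e(E)=\big\|\Theta-\EE[\Theta\,|\,I(h),\,h\in E]\big\|_2,\qquad \ell_n=\inf\{e(E)^2:\ K\in E,\ \dim E\le n+1\}.
\end{equation}
For a bounded operator $O$ on $\HH$, let $\Theta^O$ be the last expression in \eqref{def_Theta} with $OK_s$ in place of $K_s$. The functions $g_s$ are uniformly Lipschitz and $K\in L^1$, so
\begin{equation}\label{eq_Lip}
\|\Theta^O-\Theta\|_2\le C\sup_{s\ge0}\|OK_s-K_s\|.
\end{equation}

\subsection{The distortion transformation and the loss}

Set
\[
q=\frac\gamma{\gamma+(1-\gamma)\rho^2},\qquad \kappa=\frac{1-\gamma}{q\gamma},\qquad \theta=\frac{\rho(1-\gamma)}\gamma,\qquad b=\frac{\rho(1-\gamma)}{\gamma^2}.
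\]
Let $\widetilde\PP$ be the Girsanov measure under which $\widetilde W^Y_t=W_t^Y-\theta\int_0^t\lambda(Y_s)\ud s$ is a Brownian motion on $[0,T]$. Define $\Psi$, and then $\xi$ by martingale representation, through
\begin{equation}\label{def_Psi}
\Psi_t=\widetilde\EE\Big[e^{\kappa\int_t^TG(Y_s)\ud s}\Big|\MCG_t\Big],\qquad \frac{\ud\Psi_t}{\Psi_t}=-\kappa G(Y_t)\ud t+\xi_t\ud\widetilde W_t^Y .
\end{equation}
Note that $c\le\Psi\le C$. We describe a strategy by its \emph{exposure} $u_t=\pi_t\sigma(Y_t)/X_t^\pi$. As long as the wealth is positive, $Z=\log X^\pi$ satisfies
\[
\ud Z_t=\big(u_t\lambda(Y_t)-\tfrac12u_t^2\big)\ud t+u_t\ud W_t.
\]
The myopic strategy $\pi^{(0)}$ has exposure $u_t^0=\lambda(Y_t)/\gamma$, and its log-wealth is denoted by $Z^0$. The martingale distortion transformation (\citealp{Te:04}; \citealp[Proposition~2.1]{FoHu:18}) states that $V_0^\eps=U(X_0)e^{\frac{1-\gamma}{2\gamma}\overline\lambda^2T}\Psi_0^q$, and that the optimal strategy $\pi^*$ has exposure
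\begin{equation}\label{eq_ustar}
u_t^*=u_t^0+\frac{\rho q}{\gamma}\xi_t=u_t^0+b\sqrt\eps\,\Theta_t^*,\qquad \Theta_t^*:=\frac{\xi_t}{\kappa\sqrt\eps}.
\end{equation}
It requires an exponential moment of $\int_0^T\xi_t^2\ud t$, which holds because $\xi$ is bounded (Proposition~\ref{prop_hedge}). Put
\[
w(t,z)=\exp\Big((1-\gamma)z+\frac{1-\gamma}{2\gamma}\overline\lambda^2(T-t)\Big),\qquad \Lambda=\frac\gamma2\,b^2\,T\,w(0,\log X_0).
\]

\begin{lem}\label{lem_loss}
Let $\pi$ be admissible, and let $\tau\le T$ be a stopping time such that $X^\pi>0$ on $[0,\tau]$ and $\int_0^\tau u_t^2\ud t$ is bounded. Then
\begin{equation}\label{eq_loss}
\MCL^\eps(\pi)\ge\frac\gamma2\,\EE\int_0^\tau w(t,Z_t)\Psi_t^q\,(u_t-u_t^*)^2\ud t .
\end{equation}
Every bounded exposure is admissible, and gives equality with $\tau=T$.
\end{lem}

\begin{proof}
Let $J_t=U(X_t^\pi)e^{\frac{1-\gamma}{2\gamma}\overline\lambda^2(T-t)}\Psi_t^q$, so that $J_0=V_0^\eps$ and $J_T=U(X_T^\pi)$. By It\^o's formula and the identity $q-1=-q\rho^2(1-\gamma)/\gamma$, as long as $X^\pi>0$,
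\[
\ud J_t=w(t,Z_t)\Psi_t^q\Big[-\frac\gamma2(u_t-u_t^*)^2\ud t+u_t\ud W_t+\frac{q\xi_t}{1-\gamma}\ud W_t^Y\Big].
\]
Zero is absorbing for $X^\pi$, which is a nonnegative local martingale under an equivalent measure. If $\gamma>1$, then \eqref{eq_adm} keeps $X^\pi$ positive and makes the stochastic integrals martingales. If $\gamma<1$, then $J$ is continuous and nonnegative and vanishes after ruin, and Fatou's lemma applies. In both cases $J$ is a supermartingale, so $\MCL^\eps(\pi)\ge\EE[J_0-J_\tau]$, with equality if $\tau=T$. By Lemma~\ref{lem_weight}(i), the stochastic integrals stopped at $\tau$ are martingales, and bounded exposures satisfy \eqref{eq_adm}.
\end{proof}

\subsection{Strategies with $n$ state variables}

\begin{defi}\label{def_class}
For $n\ge0$, the class $\MCA_n^\eps$ consists of the admissible strategies for which there are a Borel function $F$ and Borel maps $h_1,\dots,h_n:[0,T]\to\HH$ such that, almost surely for almost every $t$,
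\[
\pi_t=F(t,X_t^\pi,\zeta_t),\qquad \zeta_t=\big(Y_t,I_t(h_1(t)),\dots,I_t(h_n(t))\big).
\]
We put $\MCL_n^\eps=\inf\{\MCL^\eps(\pi):\pi\in\MCA_n^\eps\}$.
\end{defi}

The statistics may be lagged values, moving averages or forecasts of $Y$, or the Ornstein--Uhlenbeck factors of a Markovian approximation of $Y$. We ask for no regularity of $F$ and no uniqueness for the closed-loop equation.

\begin{rem}\label{rem_price}
Some restriction on the state variables is needed, since the single nonlinear statistic $u_t^*$ gives zero loss. The price is left out for a similar reason. Suppose that $X_0$ and $S_0$ are rational, and that the investor holds rational numbers of shares and trades finitely often, at rational prices. Then $X_t=k_tS_t+m_t$ with $k_t,m_t$ rational. For $t>0$ the price $S_t$ is almost surely irrational, so $(S_t,X_t)$ determines $k_t$. Every such strategy, however path-dependent, is therefore a Borel function of $(S_t,X_t)$. We shall have to prove that wealth alone cannot be used in this way.
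\end{rem}

\section{The Merton problem with finitely many state variables}\label{sec_main}

Define
\[
\omega(\eps)=\eps^{\alpha}+\Big(\eps^{1/48}+\PP\big(|\lambda(Y_0)|\le\eps^{1/48}\big)\Big)^{1/2}.
\]
It tends to zero if $\lambda\neq0$ Lebesgue-almost everywhere. We have not tried to optimize the exponents.

\begin{theo}\label{thm_main}
Under Assumption~\ref{assump}, the following hold for all $n\ge0$ and $\eps\le\eps_0$.
\begin{enumerate}[(i)]
\item $\MCL_n^\eps\ge\eps\,(\Lambda\ell_n-C\omega(\eps))$. If $\lambda\ne0$ almost everywhere, then $\lim_{\eps\to0}\MCL_n^\eps/\eps=\Lambda\ell_n$ for each $n$.
\item $ce^{-C\sqrt n}\le\ell_n\le Ce^{-H(1-2H)\sqrt n}$.
\item $\MCL_n^\eps\le C\eps\,e^{-H(1-2H)\sqrt n}$. This bound is achieved with the exponential moving averages
\begin{equation}\label{def_EMA}
\zeta_t^i=\int_0^\infty e^{-x_ir}\,Y_{t-\eps r}\ud r,\qquad x_i=e^{(i-n/2)/\sqrt n},\qquad i=1,\dots,n.
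\end{equation}
\end{enumerate}
\end{theo}

\begin{cor}\label{cor_log}
Suppose in addition that $\PP(|\lambda(Y_0)|\le r)=O(r^{\beta_0})$ as $r\to0$, for some $\beta_0>0$. Let $\beta>0$, and let $n_\beta(\eps)$ be the least $n$ with $\MCL_n^\eps\le\eps^{1+\beta}$. There are $c_\beta,C_\beta>0$ such that, for all small $\eps$,
\[
c_\beta\log^2(1/\eps)\le n_\beta(\eps)\le C_\beta\log^2(1/\eps).
\]
\end{cor}

\begin{proof}
The upper bound follows from (iii). Since $\omega(\eps)\le C\eps^{\beta_1}$ for some $\beta_1>0$, parts (i) and (ii) show that $\MCL_n^\eps\le\eps^{1+\beta}$ forces $ce^{-C\sqrt n}\le\eps^{\beta\wedge\beta_1}$.
\end{proof}

The small-ball condition holds if $\lambda$ is bounded away from zero. It also holds, with $\beta_0=2$, in the numerical example of \cite{FoHu:18}, where $\lambda^2(y)=\PP(N\le y/(2\sigma_{ou}))$.

Part (i) of the theorem is proved in Sections~\ref{sec_hedge}--\ref{sec_reduction}, the lower bound in (ii) in Section~\ref{sec_lower}, and the two upper bounds in Section~\ref{sec_upper}. We write $t^-=\max(t-\sqrt\eps,0)$.

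\subsection{First order correction of the optimal strategy}\label{sec_hedge}

\begin{prop}\label{prop_hedge}
Under Assumption~\ref{assump}:
\begin{enumerate}[(i)]
\item $|\Theta^*_t|\le C$, $\ \|\Psi_t-1\|_2\le C\sqrt\eps$, and $\ \EE\int_0^T(\Theta_t^*-\Theta_t)^2\ud t\le C\eps^{2\alpha}$.
\item For every finite-dimensional $E\subset\HH$ there is a Borel function $\widehat\Theta_t$ of $t$ and $(I_t(h))_{h\in E}$ such that $|\widehat\Theta_t|\le C$ and $\|\widehat\Theta_t-\Theta_t^*\|_4\le C\sup_{s\ge0}\dist(K_s,E)$, with $C$ independent of $E$.
\end{enumerate}
\end{prop}

\begin{proof}
We compute $\xi$ by the Clark--Ocone formula, as in \cite{FoHu:19}. Let $K^\eps=\eps^{-1/2}K(\cdot/\eps)$ and $c_0=|\theta|\sup|\lambda'|$. Since $\|K^\eps\|_{L^1}=\sqrt\eps\|K\|_{L^1}$, we may assume that $c_0\|K^\eps\|_{L^1}\le\half$. Then the kernel $k^\eps=\sum_{i\ge1}c_0^{i-1}|K^\eps|^{*i}$ has $\|k^\eps\|_{L^1}\le C\sqrt\eps$.

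Fix $t$. For a deterministic curve $m\in L^1(t,T)$, the equations
\begin{align*}
Y_s^m&=m_s+\int_t^sK^\eps(s-r)\big(\mathrm d\widetilde W_r^Y+\theta\lambda(Y_r^m)\ud r\big),\\
\Delta_s^m&=K^\eps(s-t)+\theta\int_t^sK^\eps(s-r)\lambda'(Y_r^m)\Delta_r^m\ud r
\end{align*}
have unique solutions in $L^1(t,T)$, by contraction, and $|\Delta_s^m|\le k^\eps(s-t)$. Put
\[
\MCE^m=e^{\kappa\int_t^TG(Y_s^m)\ud s},\qquad \Gamma^m=\frac1{\sqrt\eps}\int_t^TG'(Y_s^m)\Delta_s^m\ud s,\qquad \Xi_t(m)=\frac{\widetilde\EE[\MCE^m\Gamma^m]}{\widetilde\EE[\MCE^m]}.
\]
Then $c\le\MCE^m\le C$ and $|\Gamma^m|\le C$, so $|\Xi_t|\le C$.

The factor solves the first equation with the $\MCG_t$-measurable curve $m^t_s=I_t(K_{(s-t)/\eps})$. Taking $t=0$ shows that, given $\MCG_0$, it is a functional of $\widetilde W^Y$. Picard iteration shows that $Y_s$ is Malliavin differentiable with respect to $\widetilde W^Y$, and that its derivative at time $t<s$ solves the second equation. The Clark--Ocone formula \citep[Section~1.3]{Nu:06}, applied to $\exp(\kappa\int_0^TG(Y_s)\ud s)$, now gives
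\[
\Theta_t^*=\Xi_t(m^t).
\]

(i) Boundedness of $\Theta^*$ follows. Take $m=m^t$ and drop the superscript. The process $\widetilde Y_s=m_s^t+\int_t^sK^\eps(s-r)\ud\widetilde W_r^Y$ satisfies $|\widetilde Y_s-Y_s|\le C\sqrt\eps$. Given $\MCG_t$, its law under $\widetilde\PP$ is the law of $Y$ under $\PP$. Hence
\[
\widetilde\EE\big[|\MCE-1|\,\big|\MCG_t\big]\le C\sqrt\eps+C\,\EE\Big[\Big|\int_t^TG(Y_s)\ud s\Big|\,\Big|\MCG_t\Big].
\]
By Lemma~\ref{lem_kernel}(iii), the right side is $O(\sqrt\eps)$ in $L^2(\PP)$. So are, therefore, $\Psi_t-1$ and $\Theta_t^*-\widetilde\EE[\Gamma|\MCG_t]$. Also $\|\Delta-K^\eps(\cdot-t)\|_{L^1(t,T)}\le C\eps$. Replacing $\Delta$ by $K^\eps(\cdot-t)$ and $Y$ by $\widetilde Y$, we get
\[
\Big|\widetilde\EE[\Gamma|\MCG_t]-\int_0^{(T-t)/\eps}K(s)g_s(I_t(K_s))\ud s\Big|\le C\sqrt\eps .
\]
The rest of the integral \eqref{def_Theta} is at most $C(\eps/(T-t))^\alpha$ in absolute value. Since $2\alpha<1$, this proves (i).

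(ii) For two curves $m,m'$ we have $|Y^m-Y^{m'}|\le y:=|m-m'|+c_0k^\eps*|m-m'|$. The equation for $\Delta$ then gives $\|\Delta^m-\Delta^{m'}\|_{L^1}\le C\sqrt\eps\int_t^Tk^\eps(s-t)y_s\ud s$. Consequently
\[
|\Xi_t(m)-\Xi_t(m')|\le C\int_t^T\big(1+\eps^{-1/2}k^\eps(s-t)\big)y_s\ud s .
\]
The right side is the integral of $|m-m'|$ against a deterministic measure of mass at most $C$. Let $P_E$ be the orthogonal projection on $E$, and take $\widehat\Theta_t=\Xi_t(\widehat m^t)$ with $\widehat m_s^t=I_t(P_EK_{(s-t)/\eps})$. The variable $m_s^t-\widehat m_s^t$ is centered Gaussian with standard deviation $\dist(K_{(s-t)/\eps},E)$, so Minkowski's inequality completes the proof.
\end{proof}

\begin{prop}\label{prop_fixed}
Let $\widehat\Theta_t=f(I_t(h_0),\dots,I_t(h_n))$, where the bounded Borel function $f$ and the vectors $h_i\in\HH$ do not depend on $t$ or $\eps$. The strategy with exposure $u^0+b\sqrt\eps\,\widehat\Theta$ has loss $\eps\Lambda\,\EE(\Theta-\widehat\Theta)^2+o(\eps)$.
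\end{prop}

\begin{proof}
By Lemma~\ref{lem_loss}, the loss is $\frac\gamma2b^2\eps\int_0^T\EE[w(t,Z_t)\Psi_t^q(\widehat\Theta_t-\Theta_t^*)^2]\ud t$. We have $\|Z_t-Z^0_{t^-}\|_2\le C\eps^{1/4}$. By Proposition~\ref{prop_hedge}(i) and Lemma~\ref{lem_weight}(i), the integral changes by $o(1)$ when we replace $\Psi_t$ by $1$, $\Theta_t^*$ by $\Theta_t$, and $Z_t$ by $Z_{t^-}^0$. Next replace $(\widehat\Theta_t-\Theta_t)^2$ by its conditional expectation given the increments of $W^Y$ on $[t^-,t]$. The error tends to zero in $L^2$ by martingale convergence, because $(t-t^-)/\eps\to\infty$ for $t>0$. The two remaining factors are independent, and Lemma~\ref{lem_weight}(ii) gives the result.
\end{proof}

Taking $\widehat\Theta_t=\EE[\Theta_t|I_t(h),h\in E]$ and optimizing over $E$, we obtain
\begin{equation}\label{eq_limsup}
\limsup_{\eps\to0}\MCL_n^\eps/\eps\le\Lambda\ell_n .
\end{equation}

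\begin{cor}\label{cor_myopic}
Under Assumption~\ref{assump}, $\EE\Theta^2>0$ and $\MCL^\eps(\pi^{(0)})=\eps\Lambda\,\EE\Theta^2+o(\eps)$. Moreover, with $X=X^{\pi^*}$,
\begin{equation}\label{eq_false}
\liminf_{\eps\to0}\frac1{\sqrt\eps}\,\EE\int_0^T\Big|\pi_t^*-\frac{\lambda(Y_t)}{\gamma\sigma(Y_t)}X_t\Big|\ud t>0 .
\end{equation}
\end{cor}

\begin{proof}
We have $\EE\Theta^2\ge\ell_0$, and $\ell_0>0$ is proved independently in Section~\ref{sec_lower}. The loss is given by Proposition~\ref{prop_fixed} with $f=0$. The integrand in \eqref{eq_false} is $\sqrt\eps\,|b\Theta_t^*|X_t/\sigma(Y_t)$. Choose $M$ with $\EE[|\Theta_0|\ind_{\{\sigma(Y_0)\le M\}}]>0$. By Cauchy--Schwarz,
\[
\Big(\EE\int_0^T|\Theta_t^*|\ind_{\{\sigma(Y_t)\le M\}}\ud t\Big)^2\le\EE\int_0^T\frac{|\Theta_t^*|X_t}{\sigma(Y_t)}\ud t\ \cdot\ \EE\int_0^T\frac{M|\Theta_t^*|}{X_t}\ud t .
\]
The left side has a positive limit by Proposition~\ref{prop_hedge}(i). The last factor is bounded by Lemma~\ref{lem_weight}(i).
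\end{proof}

Theorem~3.2 of \cite{FoHu:18} asserts that the limit in \eqref{eq_false} is zero. Its proof infers that the diffusion coefficient of $\Psi$ is $o(\sqrt\eps)$ from the fact that $\Psi$ is within $o(\sqrt\eps)$ of a deterministic function. This step fails because the diffusion coefficient of a rapidly reverting process can be much larger than its fluctuations.

\subsection{Wealth cannot serve as a memory}\label{sec_wealth}

A nearly optimal wealth is close to the myopic wealth. This is not enough for us, since $F$ may read arbitrarily fine digits of its argument. We need closeness in total variation, conditionally on the whole path of the factor. We obtain it from the local time at zero of the difference of two conditionally independent copies. Local times of differences are a classical tool for one-dimensional equations; see \cite{LG:83}. Write $\dtv(\mu,\mu')=\sup_A(\mu(A)-\mu'(A))$ for probability measures $\mu,\mu'$.

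\begin{prop}\label{prop_TV}
Let $a^0,u^0$ be bounded $(\MCG_t)$-progressive processes, and let $a,v$ be $(\MCF_t)$-progressive processes such that
\[
\EE\Big[\Big(\int_0^Tv_t^2\ud t\Big)^{1/2}+\int_0^T|a_t|\ud t\Big]\le\delta,\qquad 0<\delta\le1.
\]
Let $Z^0$ and $Z$ start from the same constant and satisfy
\[
\ud Z_t^0=a_t^0\ud t+u_t^0\ud W_t,\qquad \ud Z_t=(a_t^0+a_t)\ud t+(u_t^0+v_t)\ud W_t .
\]
Then the conditional laws $\mu_t^0,\mu_t$ of $Z_t^0,Z_t$ given $\MCG_T$ satisfy
\[
\EE\int_0^T|u_t^0|\,\dtv(\mu_t^0,\mu_t)\ud t\le C\delta^{1/12},
\]
where $C$ depends only on $T$, $\bar\rho$ and the bound on $u^0$.
\end{prop}

\begin{proof}
Put $u=u^0+v$. The Burkholder--Davis--Gundy inequality gives $\EE\sup_t|Z_t-Z_t^0|\le C\delta$. The law $\mu_t^0$ is Gaussian with variance $\Sigma_t=\bar\rho^2\int_0^t(u_s^0)^2\ud s$. When $\Sigma_t>0$, call its density $p_t$. Introduce the measures
\[
\nu_t(A)=\EE\big[|u_t|\ind_A(Z_t)\big|\MCG_T\big],\qquad \nu_t^0=|u_t^0|\,\mu_t^0 .
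\]
For almost every $t$ with $\Sigma_t=0$ we have $\nu_t^0=0$. We identify measures with their densities, and in this proof $\|\cdot\|$ is the norm of $L^2(\RR)$. Since $\|p_t\|^2=(4\pi\Sigma_t)^{-1/2}$,
\begin{equation}\label{eq_energy0}
\bar\rho^2\int_0^t\|\nu_s^0\|^2\ud s=\sqrt{\Sigma_t/\pi}.
\end{equation}

\emph{Step 1: the norm of $\nu$.} Let $(Z',u',a')$ be obtained from $(Z,u,a)$ by keeping $W^Y$ and replacing $W^\perp$ with an independent copy. The difference $D=Z-Z'$ has drift $a-a'$, and
\[
\ud\langle D\rangle_t=\big[\rho^2(u_t-u_t')^2+\bar\rho^2(u_t^2+u_t'^2)\big]\ud t\ge2\bar\rho^2|u_tu_t'|\ud t .
\]
The same construction for $Z^0$ gives a difference which, at time $T$ and given $\MCG_T$, is centered Gaussian with variance $2\Sigma_T$. Hence $\EE|D_T|\le2\EE\sqrt{\Sigma_T/\pi}+C\delta$.

Let $\varphi_\eta$ be the density of $\sqrt\eta N$, and let $f_\eta(z)=\EE|z+\sqrt\eta N|$. Then $f_\eta''=2\varphi_\eta$ and $|f_\eta'|\le1$. Apply It\^o's formula to $f_\eta(D)$. The stochastic integral is a martingale because $\EE\langle D\rangle_T^{1/2}<\infty$. We obtain
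\[
2\bar\rho^2\,\EE\int_0^T|u_tu_t'|\varphi_\eta(D_t)\ud t\le\EE|D_T|+2\delta .
\]
By conditional independence,
\[
\EE\big[|u_tu_t'|\varphi_\eta(D_t)\big|\MCG_T\big]=\frac1{2\pi}\int_\RR|\widehat\nu_t(k)|^2e^{-\eta k^2/2}\ud k .
\]
Let $\eta\downarrow0$. By monotone convergence and \eqref{eq_energy0}, $\nu_t$ has an $L^2$ density $\mathrm dt\otimes\mathrm d\PP$-almost everywhere, and
\begin{equation}\label{eq_energy}
\EE\int_0^T\|\nu_t\|^2\ud t\le\EE\int_0^T\|\nu_t^0\|^2\ud t+C\delta .
\end{equation}

\emph{Step 2: the distance from $\nu$ to $\nu^0$.} Let $0<r\le1$. On $\{\Sigma_t\ge r^2\}$, both $p_t$ and $|p_t'|$ are at most $r^{-2}$, so
\[
\|\nu_t^0\|^2-\langle\nu_t,\nu_t^0\rangle=|u_t^0|\,\EE\big[|u_t^0|p_t(Z_t^0)-|u_t|p_t(Z_t)\big|\MCG_T\big]\le Cr^{-2}\,\EE\big[|v_t|+|Z_t-Z_t^0|\,\big|\MCG_T\big].
\]
On $\{\Sigma_t<r^2\}$ the left side is at most $\|\nu_t^0\|^2$, whose integral over these times is at most $Cr$ by \eqref{eq_energy0}. Now
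\[
\|\nu_t-\nu_t^0\|^2=\big(\|\nu_t\|^2-\|\nu_t^0\|^2\big)+2\big(\|\nu_t^0\|^2-\langle\nu_t,\nu_t^0\rangle\big).
\]
Using \eqref{eq_energy} and choosing $r=\delta^{1/3}$, we get $\EE\int_0^T\|\nu_t-\nu_t^0\|^2\ud t\le C\delta^{1/3}$.

\emph{Step 3: total variation.} We have $(\nu_t^0-\nu_t)^+\le(\nu_t^0)^{1/2}|\nu_t^0-\nu_t|^{1/2}$, and $\int p_t^{2/3}=C\Sigma_t^{1/6}\le C$. H\"older's inequality with exponents $4/3$ and $4$ gives $\int(\nu_t^0-\nu_t)^+\le C\|\nu_t-\nu_t^0\|^{1/2}$. For every Borel set $A$, therefore,
\[
|u_t^0|\big(\mu_t^0(A)-\mu_t(A)\big)\le C\|\nu_t-\nu_t^0\|^{1/2}+\EE\big[|v_t|\,\big|\MCG_T\big].
\]
Take the supremum over $A$, integrate, and use Step 2 and Jensen's inequality.
\end{proof}

\subsection{Reduction to a Gaussian approximation problem}\label{sec_reduction}

\begin{proof}[Proof of Theorem~\ref{thm_main}(i)]
In view of \eqref{eq_limsup}, only the lower bound remains. Let $\pi\in\MCA_n^\eps$ have exposure $u$. Since $\ell_n\le\EE\Theta^2$, we may assume that $\MCL^\eps(\pi)\le\eps\Lambda\,\EE\Theta^2$.

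\emph{Step 1: localization.} Let $\tau$ be the first time at which $\int_0^t(u_s-u_s^0)^2\ud s=1$, or $T$ if there is none. The wealth is positive on $[0,\tau]$, because it can reach zero only when $\int u^2$ diverges. Put $v=(u-u^0)\ind_{[0,\tau)}$. From now on $Z$ is the log-wealth of the exposure $u^0+v$, which equals $\log X^\pi$ up to $\tau$. By Lemma~\ref{lem_weight}(i), all exponential moments of $\sup_t|Z_t|$ are bounded. Cauchy--Schwarz and \eqref{eq_loss} give
\[
\EE\Big(\int_0^\tau(u_t-u_t^*)^2\ud t\Big)^{1/2}\le C\,\MCL^\eps(\pi)^{1/2}\Big(\EE\sup_tw(t,Z_t)^{-1}\Big)^{1/2}\le C\sqrt\eps .
\]
As $|u^*-u^0|\le C\sqrt\eps$, it follows that
\begin{equation}\label{eq_small}
\EE\Big(\int_0^Tv_t^2\ud t\Big)^{1/2}\le C\sqrt\eps,\qquad \PP(\tau<T)\le C\sqrt\eps .
\end{equation}

Let $M$ be a constant bounding $|\Theta^*|$. Let $f(t,z,\zeta)$ be the truncation to $[-M,M]$ of
\[
\frac{e^{-z}\sigma(y)F(t,e^z,\zeta)-\lambda(y)/\gamma}{b\sqrt\eps},
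\]
where $y$ is the first coordinate of $\zeta$. For $t<\tau$ we have $(u_t-u_t^*)^2\ge b^2\eps\,(f(t,Z_t,\zeta_t)-\Theta_t^*)^2$. Insert this in \eqref{eq_loss}, and then replace $\tau$ by $T$, $\Psi$ by $1$ and $\Theta^*$ by $\Theta$. By Cauchy--Schwarz, \eqref{eq_small} and Proposition~\ref{prop_hedge}(i),
\begin{equation}\label{eq_step1}
\frac{\MCL^\eps(\pi)}\eps\ge\frac\gamma2b^2\int_0^T\EE\,\Upsilon_t(Z_t)\ud t-C(\eps^{1/4}+\eps^\alpha),\qquad \Upsilon_t(z)=w(t,z)\big(f(t,z,\zeta_t)-\Theta_t\big)^2 .
\end{equation}

\emph{Step 2: replacing wealth by an earlier myopic wealth.} The drifts of $Z$ and $Z^0$ differ by at most $C(|v|+v^2)$, and $\int_0^Tv_t^2\ud t\le1$. By \eqref{eq_small}, Proposition~\ref{prop_TV} applies with $\delta=C\sqrt\eps$.

We also compare the Gaussian laws $\mu_t^0$ and $\mu_{t^-}^0$. The difference $d_t$ of their means has $\EE|d_t|\le C\eps^{1/4}$, and their variances differ by at most $C\sqrt\eps$. On $\{\Sigma_t\ge\eps^{1/4}\}$, therefore,
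\[
\dtv(\mu_t^0,\mu_{t^-}^0)\le C\big(|d_t|/\sqrt{\Sigma_t}+\sqrt\eps/\Sigma_t\big)\le C\big(\eps^{-1/8}|d_t|+\eps^{1/4}\big).
\]
By Cauchy--Schwarz, $\int_0^T|u_t^0|\ind_{\{\Sigma_t<\eps^{1/4}\}}\ud t\le C\eps^{1/8}$. Altogether, $\EE\int_0^T|u_t^0|\dtv(\mu_t,\mu_{t^-}^0)\ud t\le C\eps^{1/24}$. Splitting according to whether $|\lambda(Y_t)|>\eps^{1/48}$, we find
\[
\EE\int_0^T\dtv(\mu_t,\mu_{t^-}^0)\ud t\le C\omega(\eps)^2 .
\]
The random function $\Upsilon_t$ is $\MCG_T$-measurable, and $\Upsilon_t(Z_t)$ and $\Upsilon_t(Z_{t^-}^0)$ are bounded in $L^2$. Cauchy--Schwarz with respect to the measure $|\mu_t-\mu_{t^-}^0|(\mathrm dz)\ud t\ud\PP$ yields
\begin{equation}\label{eq_step2}
\Big|\int_0^T\EE\big[\Upsilon_t(Z_t)-\Upsilon_t(Z_{t^-}^0)\big]\ud t\Big|\le C\omega(\eps).
\end{equation}

\emph{Step 3: conditioning on the earlier past.} Fix $t\ge\sqrt\eps$. Let $E$ be the span of $K,h_1(t),\dots,h_n(t)$, and let $P$ be multiplication by $\ind_{[0,\eps^{-1/2}]}$ on $\HH$. For every $h$, the variable $I_t(h-Ph)$ is $\MCF_{t^-}$-measurable, while the process $I_t\circ P$ is independent of $\MCF_{t^-}$. Lemma~\ref{lem_kernel}(i) gives $\sup_s\|K_s-PK_s\|\le C\eps^{1/4}$, so $\|\Theta_t^P-\Theta_t\|_2\le C\eps^{1/4}$ by \eqref{eq_Lip}. Given $\MCF_{t^-}$, the variable $f(t,Z_{t^-}^0,\zeta_t)$ is a function of $(I_t(h))_{h\in PE}$. Hence
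\[
\EE\big[(f(t,Z_{t^-}^0,\zeta_t)-\Theta_t^P)^2\big|\MCF_{t^-}\big]\ge\big\|\Theta^P-\EE[\Theta^P|I(h),h\in PE]\big\|_2^2\ge e(PE)^2-C\eps^{1/4}.
\]
The space $PE$ contains $PK$ but perhaps not $K$. Let $O$ be the rotation in the plane of these two vectors that takes $PK$ to a positive multiple of $K$, extended by the identity. Then $\|O-\mathrm{Id}\|\le C\eps^{1/4}$. The pair $(\Theta^O,I\circ O)$ has the law of $(\Theta,I)$, so \eqref{eq_Lip} gives $|e(PE)-e(OPE)|\le C\eps^{1/4}$. As $K\in OPE$ and $\dim OPE\le n+1$, we have $e(OPE)^2\ge\ell_n$.

Multiply the last display by $w(t,Z_{t^-}^0)$ and take expectations. With Lemma~\ref{lem_weight} we obtain
\[
\EE\,\Upsilon_t(Z_{t^-}^0)\ge w(0,\log X_0)\,\ell_n-C\eps^{1/4},\qquad \sqrt\eps\le t\le T.
\]
Together with \eqref{eq_step1} and \eqref{eq_step2}, this proves the claim. No constant depends on $n$, $F$ or the $h_i$.
\end{proof}

\subsection{A lower bound for arbitrary linear statistics}\label{sec_lower}

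Let $\mathrm{He}_k$ be the monic Hermite polynomials, let $G_k=\EE[G'(\sigma_{ou}N)\mathrm{He}_k(N)]$, and let $I^{(k)}$ denote the multiple Wiener integral of order $k$. Conditioning on $(I(h))_{h\in E}$ replaces a kernel of order $k$ by its image under $P_E^{\otimes k}$; see \citet[Chapter~1]{Nu:06} for background. Expanding $G'(Y_{t+\eps s})$ and conditioning on $\MCG_t$ in \eqref{def_Theta}, we get
\begin{equation}\label{eq_chaos}
\Theta=\sum_{k\ge1}\frac{G_k}{k!\,\sigma_{ou}^k}I^{(k)}(f_k),\qquad f_k=\int_0^\infty K(s)\,K_s^{\otimes k}\ud s,\qquad e(E)^2=\sum_{k\ge1}\frac{G_k^2}{k!\,\sigma_{ou}^{2k}}\|f_k-P_E^{\otimes k}f_k\|^2 .
\end{equation}
There is no constant term because $\int K=0$. One statistic captures the first chaos, so we must use a higher one. The difficulty is that $K$ changes sign. We deal with it by choosing a test vector that almost ignores the range of $s$ where $K(s)>0$.

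\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_main}(ii)]
The function $G$ is bounded and nonconstant, so $G'$ is not a polynomial. Fix $k\ge2$ with $G_k\ne0$. By Lemma~\ref{lem_kernel}(i) there is $s_0\ge1$ such that $K(s)\le-cs^{-1-\alpha}$ for $s\ge s_0$. Put
\[
\psi=\ind_{[s_0,s_0+1]},\qquad \varpi(s)=K(s)\langle K_s,\psi\rangle^{k-2}.
\]
The function $\varpi$ is integrable. On $[s_0,\infty)$ it has constant sign and $|\varpi(s)|\ge cs^{-2k}$.

Let $\dim E\le n+1$. For a unit vector $\phi\perp E$, put $\Phi(s)=\langle K_s,\phi\rangle$. The unit tensor $\phi\otimes\phi\otimes\psi^{\otimes(k-2)}$ is orthogonal to $E^{\otimes k}$, so \eqref{eq_chaos} gives
\begin{equation}\label{eq_test}
e(E)\ge c\,\big|\langle f_k,\phi\otimes\phi\otimes\psi^{\otimes(k-2)}\rangle\big|=c\,\Big|\int_0^\infty\varpi(s)\Phi(s)^2\ud s\Big| .
\end{equation}

\emph{Step 1: choice of $\phi$.} Let $m=\lceil\sqrt{n+k+2}\,\rceil$ and $R=R_0e^{(2k+22)m}$, where the constant $R_0\ge s_0$ will be chosen large. Consider the functions
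\[
\phi(r)=r^{(\alpha-1)/2}\chi\big(\log(r/R)\big),
\]
where $\chi$ vanishes outside $[0,m)$ and is constant on each interval $[i/m,(i+1)/m)$. They are supported in $[R,Re^m]$ and form a space of dimension $m^2>n+1+k$. So one of them satisfies
\[
\|\phi\|=1,\qquad \phi\perp E,\qquad \Phi(0)=\Phi'(0)=\dots=\Phi^{(k-1)}(0)=0 .
\]

\emph{Step 2: $\Phi$ is small on $[0,s_0]$.} By Lemma~\ref{lem_kernel}(i), $|\Phi^{(k)}(s)|\le\|K^{(k)}\ind_{[R,\infty)}\|\le CR^{-k-\alpha-1/2}$ for $s\ge0$. Taylor's formula gives
\begin{equation}\label{eq_near}
\int_0^{s_0}|\varpi(s)|\Phi(s)^2\ud s\le CR^{-2k-2\alpha-1}.
\end{equation}

\emph{Step 3: $\Phi$ is not too small on $[R,Re^m]$.} In logarithmic variables,
\begin{align*}
Q:=\iint\frac{\phi(s)\phi(r)}{(s+r)^{1+\alpha}}\ud s\ud r&=\iint\frac{\chi(x)\chi(y)}{(2\cosh\frac{x-y}2)^{1+\alpha}}\ud x\ud y\\
&=\frac1{2\pi}\int_\RR|\widehat\chi(\eta)|^2\,\frac{|\Gamma(\frac{1+\alpha}2+\mathrm i\eta)|^2}{\Gamma(1+\alpha)}\ud\eta ,
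\end{align*}
where the Fourier transform of the kernel is Euler's beta integral. By Stirling's formula, $|\Gamma(\frac{1+\alpha}2+\mathrm i\eta)|^2\ge ce^{-\pi|\eta|}$. Since $\chi$ is a step function of mesh $1/m$, $|\widehat\chi(\eta)|$ is the modulus of a $2\pi m$-periodic trigonometric polynomial times $|\sin(\eta/2m)/(\eta/2m)|$. The last factor is at least $2/\pi$ for $|\eta|\le\pi m$, so Parseval's identity gives
\[
\frac1{2\pi}\int_{-\pi m}^{\pi m}|\widehat\chi(\eta)|^2\ud\eta\ge\frac4{\pi^2}\int\chi^2 .
\]
Also $1=\|\phi\|^2\le(Re^m)^\alpha\int\chi^2$. As $\pi^2+\alpha<11$, we conclude that $Q\ge cR^{-\alpha}e^{-11m}$.

For $s,r\ge R$ we have $K(s+r)=-\frac{\alpha}{\Gamma(1-\alpha)}(s+r)^{-1-\alpha}+O((s+r)^{-2-\alpha})$. The remainder has Hilbert--Schmidt norm $O(R^{-1-\alpha})$ on $[R,\infty)^2$. If $R_0$ is large, it follows that $|\langle\Phi,\phi\rangle|\ge cR^{-\alpha}e^{-11m}$. By Cauchy--Schwarz, $\int_R^{Re^m}\Phi^2\ge cR^{-2\alpha}e^{-22m}$. Because $\varpi$ has constant sign beyond $s_0$,
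\begin{equation}\label{eq_far}
\Big|\int_{s_0}^\infty\varpi(s)\Phi(s)^2\ud s\Big|\ge c(Re^m)^{-2k}R^{-2\alpha}e^{-22m}=cR_0\,R^{-2k-2\alpha-1}.
\end{equation}

The constants in \eqref{eq_near} and \eqref{eq_far} do not depend on $R_0$ or $m$. Fix $R_0$ so large that the right side of \eqref{eq_far} is at least twice that of \eqref{eq_near}. Then \eqref{eq_test} gives $e(E)\ge cR^{-2k-2\alpha-1}\ge ce^{-C\sqrt n}$, uniformly in $E$.
\end{proof}

\subsection{Strategies based on moving averages}\label{sec_upper}

For $x>0$ let $h_x(s)=\int_0^se^{-x(s-r)}K(r)\ud r$. The averages \eqref{def_EMA} are $\zeta_t^i=I_t(h_{x_i})$. They are computed from the observed factor by $\eps\ud\zeta_t^i=(Y_t-x_i\zeta_t^i)\ud t$. Let $E_n$ be the span of $K,h_{x_1},\dots,h_{x_n}$. The geometric nodes, and the product used in the next proof, follow the idea of \cite{Ne:64}.

\begin{lem}\label{lem_EMA}
We have $\sup_{s\ge0}\dist(K_s,E_n)\le Ce^{-H\alpha\sqrt n}$.
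\end{lem}

\begin{proof}
We may take $n\ge1$. In this proof a hat denotes the Laplace transform. We have $\widehat K(z)=z^\alpha/(1+z)$ and $\widehat h_x(z)=\widehat K(z)/(z+x)$. Plancherel's identity, together with $K\in L^1$ and $|K(r)|\le Cr^{-\alpha}$, gives
\begin{equation}\label{eq_hx}
\|h_x\|\le C\min(x^{\alpha-1/2},x^{-1}),\qquad |h_x(s)|\le C\min(1,s^{-\alpha}x^{-1}).
\end{equation}
We claim that, for $s>0$,
\begin{equation}\label{eq_pred}
K_s=\frac{\sin\pi\alpha}\pi\int_0^\infty(x-1)x^{-\alpha}h_x(s)\,h_x\ud x .
\end{equation}
By \eqref{eq_hx}, the integral converges in $\HH$ and is continuous in $s$. From $z^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{x^{-\alpha}}{z+x}\ud x$ we get, for distinct $p,z>0$,
\[
\frac{\widehat K(z)-\widehat K(p)}{p-z}=\widehat K(p)\widehat K(z)\,\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{(x-1)x^{-\alpha}}{(p+x)(z+x)}\ud x .
\]
These are the double Laplace transforms of the two sides of \eqref{eq_pred}, which proves the claim.

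Let $B(z)=\prod_{i=1}^n\frac{z-x_i}{z+x_i}$. Since $B(z)B(-z)=1$, the rational function $z\mapsto(1-B(x)B(z))/(z+x)$ is a linear combination of the functions $1/(z+x_i)$. As $|B|=1$ on the imaginary axis, Plancherel's identity gives $\dist(h_x,E_n)\le|B(x)|\,\|h_x\|$. With \eqref{eq_hx} and \eqref{eq_pred},
\[
\dist(K_s,E_n)\le C(1+s^{-\alpha})\int_0^\infty\min(x^{-1/2},x^{-1-\alpha})|B(x)|\ud x .
\]
Every factor of $B(x)$ has modulus at most one. If $|\log x|\le\sqrt n/2$, at least $\lfloor\sqrt n\rfloor$ nodes satisfy $|\log(x/x_i)|\le1$, and their factors have modulus at most $\tanh\half<\half$. Using $|B|\le1$ for the other values of $x$, we obtain $\dist(K_s,E_n)\le C(1+s^{-\alpha})e^{-\alpha\sqrt n/2}$. This proves the lemma for $s\ge e^{-\alpha\sqrt n}$. For smaller $s$, use $\dist(K_s,E_n)\le\|K_s-K\|\le Cs^H$, from Lemma~\ref{lem_kernel}(ii).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm_main}(ii) and (iii)]
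Note that $2H\alpha=H(1-2H)$. The bound on $\ell_n$ follows from Lemma~\ref{lem_EMA} and \eqref{eq_Lip} with $O=P_{E_n}$. For (iii), take $\widehat\Theta$ from Proposition~\ref{prop_hedge}(ii) with $E=E_n$. The exposure $u^0+b\sqrt\eps\,\widehat\Theta$ is bounded uniformly in $n$ and $\eps$, and defines a strategy in $\MCA_n^\eps$. By Lemmas~\ref{lem_loss} and~\ref{lem_weight}(i), its loss is at most $C\eps\int_0^T\|\widehat\Theta_t-\Theta_t^*\|_4^2\ud t\le C\eps e^{-2H\alpha\sqrt n}$.
\end{proof}

\subsection{Comparison with the Markovian case}\label{sec_markov}

Consider feedback on $(t,X_t,Y_t)$ alone. If $\lambda\ne0$ almost everywhere, Theorem~\ref{thm_main} and Corollary~\ref{cor_myopic} give $\MCL_0^\eps/\MCL^\eps(\pi^{(0)})\to\ell_0/\EE\Theta^2$. No choice of Sharpe ratio makes this fraction small.

\begin{prop}\label{prop_markov}
Under Assumption~\ref{assump},
\begin{equation}\label{eq_ell0}
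\EE\Theta^2=\sum_{k\ge1}\frac{2\sigma_{ou}^2G_k^2}{(k+1)!}\int_0^\infty\MCC^{k+1},\qquad
\ell_0=\sum_{k\ge1}\frac{G_k^2}{k!}\bigg[\frac{2\sigma_{ou}^2}{k+1}\int_0^\infty\MCC^{k+1}-\Big(\int_0^\infty K\,\MCC^k\Big)^2\bigg].
\end{equation}
There is $c_H>0$, depending only on $H$, such that $\ell_0\ge c_H\,\EE\Theta^2$.
\end{prop}

\begin{proof}
Since $\partial_s\langle K_s,K_{s+r}\rangle=-K(s)K(s+r)$,
\[
\|f_k\|^2=2\int_0^\infty\!\!\int_0^\infty K(s)K(s+r)\langle K_s,K_{s+r}\rangle^k\ud s\ud r=\frac{2\sigma_{ou}^{2k+2}}{k+1}\int_0^\infty\MCC^{k+1}.
\]
Also $\langle f_k,K^{\otimes k}\rangle=\sigma_{ou}^{2k}\int_0^\infty K\MCC^k$. So \eqref{eq_ell0} follows from \eqref{eq_chaos}.

For $f_k\ne0$, the squared cosine of the angle between $f_k$ and $K^{\otimes k}$ is
\[
r_k=\frac{(k+1)(\int_0^\infty K\MCC^k)^2}{2\sigma_{ou}^2\int_0^\infty\MCC^{k+1}} .
\]
It depends only on $k$ and $H$, and it suffices to show that $\sup_kr_k<1$. On $(0,1)\times[s_0,s_0+1]^{k-1}$ the function $f_k$ is bounded, by Cauchy--Schwarz, whereas $K^{\otimes k}$ is not essentially bounded. Hence each $r_k<1$.

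By Lemma~\ref{lem_kernel}(ii), as $s\to0$,
\[
2\sigma_{ou}^2(1-\MCC(s))=\int_0^sK^2+\|K_s-K\|^2\sim(J_0+J_1)s^{2H},\qquad K(s)\sim\sqrt{2HJ_0}\,s^{H-1/2}.
\]
Moreover $K,\MCC\in L^1$, and $|\MCC|$ stays away from $1$ outside any neighborhood of $0$. Laplace's method therefore gives
\[
\lim_{k\to\infty}r_k=\frac{J_0}{J_0+J_1}\cdot\frac{\Gamma(\half+\frac1{4H})^2}{\Gamma(1)\Gamma(\frac1{2H})}.
\]
This is less than one, because $J_1>0$ and $\Gamma$ is log-convex.
\end{proof}

For $H=\half$ one has $K(s)=\MCC(s)=e^{-s}$ and $\sigma_{ou}^2=\half$, and every bracket in \eqref{eq_ell0} vanishes. This reflects the fact that the optimal strategy is then a function of $(t,X_t,Y_t)$. The hedging demand has order $\sqrt\eps$ both for $H=\half$ and for $H<\half$. The difference is that, for a rough factor, its leading term is not a function of finitely many linear statistics.

\section{Conclusion}\label{sec_conclusion}

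Under Assumption~\ref{assump}, the myopic strategy of Fouque and Hu has a loss of exact order $\eps$. If the Sharpe ratio is almost everywhere nonzero, feedback on wealth and on any fixed number of linear statistics of the factor can improve only the constant. Under the small-ball condition, the number of statistics needed to gain a power of $\eps$ has exact order $\log^2(1/\eps)$.

Three questions are left open. The constants in the two exponents of Theorem~\ref{thm_main}(ii) do not match. For fixed $\eps$, our lower bound on the loss gives no information once $n$ exceeds a multiple of $\log^2(1/\eps)$. Finally, if $\lambda$ vanishes on an interval, the myopic wealth is frozen while the factor is there, and we do not know whether the investor can then use her wealth as a memory.

\appendix
\section{Technical Lemmas}\label{app}

\begin{lem}\label{lem_kernel}\quad
\begin{enumerate}[(i)]
\item For every $i\ge0$, $K^{(i)}(t)=j^{(i+1)}(t)(1+O(1/t))$ as $t\to\infty$, and $K(t)\sim j(t)$ as $t\to0$. In particular $|K(t)|\le C\min(t^{-\alpha},t^{-1-\alpha})$ and $K\in L^1\cap L^2$. The Laplace transform of $K$ is $z^\alpha/(1+z)$, and $\int_0^\infty K=0$.
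\item As $s\to0$, $\int_0^sK^2\sim J_0s^{2H}$ and $\|K_s-K\|^2\sim J_1s^{2H}$, where
\[
J_0=\int_0^1j^2,\qquad J_1=\int_0^\infty(j(1+r)-j(r))^2\ud r .
\]
\item For $0\le t\le t'\le T$, $\ \|\int_t^{t'}G(Y_s)\ud s\|_2\le C\sqrt\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $A(t)=\int_0^te^{-(t-r)}j(r)\ud r$ is smooth on $(0,\infty)$ and satisfies $A'=j-A=K$. Differentiating this equation and solving it from $t=1$ gives
\[
A^{(i)}(t)=e^{1-t}A^{(i)}(1)+\int_1^te^{-(t-r)}j^{(i)}(r)\ud r .
\]
The range $r\le t/2$ contributes an exponentially small amount. For $t/2\le r\le t$ we have $j^{(i)}(r)=j^{(i)}(t)(1+O((t-r)/t))$. This gives the behavior at infinity. Near zero, $A(t)=O(t^{1-\alpha})$. The Laplace transform of $j$ is $z^{\alpha-1}$, which gives that of $K$, and letting $z\to0$ gives $\int K=0$.

(ii) The first statement follows from $K\sim j$. For the second, $\|j(s+\cdot)-j\|^2=J_1s^{2H}$ by scaling, while $\|A(s+\cdot)-A\|\le s\|K\|$.

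(iii) Since $\EE G(Y_0)=0$, the Hermite expansion gives $|\EE[G(Y_0)G(Y_{\eps s})]|\le|\MCC(s)|\,\EE G^2(Y_0)$. It remains to note that $\sigma_{ou}^2\int_0^\infty|\MCC|\le\|K\|_{L^1}^2$.
\end{proof}

\begin{lem}\label{lem_weight}\quad
\begin{enumerate}[(i)]
\item If an exposure satisfies $\int_0^Tu_t^2\ud t\le M$ for a constant $M$, then its log-wealth satisfies $\EE\exp(p\sup_t|Z_t|)\le C_{M,p}$ for every $p>0$.
\item Uniformly in $t\in[0,T]$, $\ \EE\,w(t,Z_{t^-}^0)=w(0,\log X_0)+O(\sqrt\eps)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The finite variation part of $Z$ is bounded, and its martingale part is continuous with bracket at most $M$.

(ii) A direct computation gives
\[
w(t,Z_t^0)=w(0,\log X_0)\,L_t\exp\Big(\frac{1-\gamma}\gamma\int_0^tG(Y_s)\ud s\Big),
\]
where $L$ is the stochastic exponential of $(1-\gamma)\int u^0\ud W$. We have $\EE L_t=1$ and $\|L_t\|_2\le C$. By Lemma~\ref{lem_kernel}(iii) and the boundedness of $G$, the last factor is $1+O(\sqrt\eps)$ in $L^2$. Apply this at time $t^-$, and use $w(t,z)=w(t^-,z)(1+O(\sqrt\eps))$.
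\end{proof}

\end{document}
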